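\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{de}{Definition}[section]
\newtheorem{lem}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem{cor}[de]{Corollary}
\newtheorem{claim}[de]{Claim}
\newtheorem{question}[de]{Question}

\newcommand{\PS}[3]{\ensuremath{\mathbf{PS}(#1,#2,#3)}}
\newcommand{\NPS}[4]{\ensuremath{{#4}\text{-}\mathbf{NPS}(#1,#2,#3)}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}

\title{The price of exact recovery in almost-perfect secret sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a nonperfect secret sharing scheme, authorized groups may miss a little
information about the secret and forbidden groups may gain a little. Kaced
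showed how to remove the missing information, with a loss proportional to $2^n$
for $n$ participants. We prove that a factor $2^{\Omega(n)}$ is unavoidable in
this statement. We also construct, for every fixed $\eps>0$ and infinitely many
$n$, an access structure where a uniform bit can be shared with shares of
constant size if $\eps$ bits may be missed and leaked, whereas exact recovery
requires shares of entropy $\Omega(n)$, even if half a bit may leak. The lower
bound covers all schemes, linear or not. The gap is optimal: for uniform secrets
and small enough errors, exact recovery can always be obtained by multiplying
the share size by $O(n)$ and adding a small constant to the leak ratio.
\end{abstract}

\section{Exact recovery: a reminder}

Suppose that a bit must be shared among $n$ people, so that any two of them can
find it and nobody learns anything alone. In Shamir's scheme~\cite{Shamir} the
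dealer draws a random line whose value at $0$ is the secret, and evaluates it at
$n$ distinct nonzero points of a finite field. Each share takes about $\log n$
bits. A less careful dealer could use a fixed field $\F_q$, draw the nonzero
evaluation points independently, and give everybody a point together with the
value of the line there. The shares now have constant size, and one share still
says nothing about the secret. In exchange, each pair is unable to recover the
secret with probability $1/(q-1)$. How much can be saved, in general, by
tolerating such failures?

Recall the setting. An \emph{access structure} $\Gamma$ is an upward-closed
family of groups of participants, containing the full group but not the empty
one. Its members are \emph{authorized} and the other groups are
\emph{forbidden}. A \emph{scheme} consists of jointly distributed random
variables with finite ranges: a secret $\varkappa$ and a share $\sigma_p$ for
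each participant $p$. We write $\sigma_A$ for the shares of a group $A$. The
scheme has \emph{exact recovery} if $H(\varkappa|\sigma_A)=0$ for all
$A\in\Gamma$. It is \emph{perfect} if, in addition, $I(\varkappa:\sigma_B)=0$
for all $B\notin\Gamma$. A perfect scheme whose shares are no larger than the
secret is called \emph{ideal}, and so is its access structure.

In our example the saving is real. Kilian and Nisan proved that a perfect scheme
needs shares of $\log n$ bits (the argument appears in~\cite{CCX}), and
Bogdanov, Guo and Komargodski~\cite{BGK} obtained a logarithmic bound for all
nontrivial thresholds. For the related problem of conditional disclosure of
secrets, Applebaum and Vasudevan~\cite{AV} showed that exact recovery can raise
the communication from constant to linear in the length of the inputs. The
translation to secret sharing uses one participant per input, so this gap is
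again logarithmic in the number of participants.

Much larger lower bounds are known for other access structures:
$\Omega(n/\log n)$ times the size of the secret, by Csirmaz~\cite{Csirmaz}, and
$\Omega(n)$ times, by Williamson~\cite{Williamson}. They are derived from linear
information inequalities and hold for secrets of every length. Such arguments
cannot give a nontrivial bound for an ideal access structure, and our main
example will be ideal.

\section{Nonperfect secret sharing with many participants}

Kaced~\cite{Kaced} measures the imperfection of a scheme by two ratios, one for
the information missed by authorized groups and one for the information leaked
to forbidden groups. One of his two main results says that the first defect can
be repaired: for each minimal authorized group, add to the shares a short
description of what this group lacks. There can be exponentially many such
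groups, and the bound contains a factor $2^n$. This does no harm when the access
structure is fixed and the secret grows, which is also the setting of later
comparisons between security notions, such as~\cite{JK}.

We let the number of participants grow and ask how far this result can be
improved. It is not enough to find a scheme that is hard to repair, since one
could discard it and design another. We need an access structure on which
\emph{every} scheme with exact recovery is expensive.

\subsection{Definitions}

We keep the notation of~\cite{Kaced}, for uniformly distributed secrets.
Logarithms are binary, and $\log(1/0)=\infty$.

\begin{de}
Let $N$ be a positive integer. An $\NPS{\Gamma}{N}{S}{(\eps_1,\eps_2)}$ is a
scheme with a uniform $N$-bit secret and shares of entropy at most $S$ such that
\begin{itemize}
\item $H(\varkappa|\sigma_A)\le\eps_1N$ for every $A\in\Gamma$;
\item $I(\varkappa:\sigma_B)\le\eps_2N$ for every $B\notin\Gamma$.
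\end{itemize}
We write $\NPS{\Gamma}{N}{S}{\eps_2}$ when $\eps_1=0$, and $\PS{\Gamma}{N}{S}$
when $\eps_1=\eps_2=0$.
\end{de}

If $p$ belongs to a minimal authorized group $A$, then
$H(\sigma_p)\ge H(\varkappa|\sigma_{A\setminus\{p\}})-H(\varkappa|\sigma_A)$.
So we always have
\begin{equation}\label{eq-basic}
S\ge(1-\eps_1-\eps_2)N.
\end{equation}
In this notation, Proposition~2.6 of~\cite{Kaced} reads
\begin{equation}\label{eq-kaced}
\exists\,\NPS{\Gamma}{N}{S}{(\eps_1,\eps_2)}\ \Rightarrow\
\exists\,\NPS{\Gamma}{N}{S+O(\eps_1N2^n)}{(\eps_2+O(\eps_1N2^n))}.
\end{equation}

\subsection{Results}

\begin{theo}\label{th-main}
There is a constant $c>0$ such that for every $k\ge2$ some access structure
$\Gamma$ on $n=362k$ participants has the following properties, for all $N\ge1$.
\begin{enumerate}[\upshape(a)]
\item For every $\eps\in(0,1)$ there is an
$\NPS{\Gamma}{N}{N+2\lceil\log(n/\eps)\rceil}{(\eps,\eps)}$.
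\item There is a $\PS{\Gamma}{N}{\max\{N,4k\}}$. In particular, $\Gamma$ is ideal.
\item Every $\NPS{\Gamma}{N}{S}{(\eps_1,\frac12)}$ with $0\le\eps_1\le\frac14$
satisfies
$$S\ge c\,\bigl(N+\min\{n,\log(1/\eps_1)\}\bigr).$$
\end{enumerate}
\end{theo}

Thus, when both ratios are bounded by some $\eps\le1/n$, the optimal share size
for this structure is $\Theta(N+\min\{n,\log(1/\eps)\})$. For example, a secret
of $\lceil\log^2n\rceil$ bits can be shared with information rate $N/S\to1$ and
both ratios at most $1/n$, whereas a perfect scheme has rate $O(\log^2n/n)$.

The theorem also shows that the factor in~(\ref{eq-kaced}) must be exponential,
even if we accept a constant loss in both the rate and the leak ratio.

\begin{cor}\label{cor-exp}
Let $K\ge1$ be a constant and $f$ a positive function. Suppose that, for all
access structures on $n$ participants and all values of the parameters,
$$
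\exists\,\NPS{\Gamma}{N}{S}{(\eps_1,\eps_2)}\ \Rightarrow\
\exists\,\NPS{\Gamma}{N}{KS+\eps_1Nf(n)}{(\eps_2+\tfrac14+\eps_1Nf(n))}.
$$
Then $f(n)\ge2^{\Omega(n)}$ for large multiples $n$ of $362$, with a constant
depending on $K$.
\end{cor}

\begin{proof}
Take $\Gamma$ and $c$ from Theorem~\ref{th-main}, and put
$N=\lfloor cn/(8K)\rfloor$ and $\eps=n2^{-N}$. For large $n$ we have
$\eps\le1/8$, and part~(a) gives a scheme with $S=3N$. If $\eps Nf(n)\le1/8$, we
obtain a scheme with exact recovery, leak ratio at most $1/2$, and shares of
entropy at most $3KN+1/8<cn$. This contradicts~(c). Hence $f(n)>2^N/(8nN)$.
\end{proof}

A variant of the construction removes the term $\log n$ from~(a).

\begin{theo}\label{th-const}
There is a constant $c>0$ with the following property. For every integer $v\ge1$
and infinitely many $n$, there is an access structure $\Gamma$ on $n$
participants such that, for $1\le N\le v$,
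\begin{enumerate}[\upshape(a)]
\item there is a $\NPS{\Gamma}{N}{2v+13}{(2^{-v},2^{-v})}$;
\item every $\NPS{\Gamma}{N}{S}{\frac12}$ satisfies $S\ge cn$.
\end{enumerate}
\end{theo}

For fixed $v$ this is a gap between constant and linear size. The largest
earlier gap that we know of, for unrestricted schemes, is the logarithmic one
recalled in Section~1. The next theorem shows that the gap cannot be more than
linear.

\begin{theo}\label{th-upper}
Let $0<\eta<1$ and $0<\eps_1\le(\eta/40)^4$, and let $\Gamma$ have $M$ minimal
authorized groups. Put
$$
\lambda=\min\{N,\log(1/\eps_1)\},\qquad
r=\Bigl\lceil\frac{40}{\eta\lambda}\log\frac{5M}{\eta}\Bigr\rceil.
$$
Then
$$
\exists\,\NPS{\Gamma}{N}{S}{(\eps_1,\eps_2)}\ \Rightarrow\
\exists\,\NPS{\Gamma}{N}{r(S+2N)}{(\eps_2+\eta)}.
$$
\end{theo}

To compare the bounds, let both ratios be at most a small enough $\eps$, let
$N=\lceil\log(1/\eps)\rceil$, and ask for exact recovery with leak ratio at most
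$1/2$. By Theorem~\ref{th-upper} with $\eta=1/4$, together with~(\ref{eq-basic})
and $M\le2^n$, it suffices to multiply the share size by
$$O\Bigl(1+\frac{n}{\log(1/\eps)}\Bigr).$$
A factor of this order is necessary for all $\eps\le1/n$ by
Theorem~\ref{th-main}, and for each fixed $\eps$ and infinitely many $n$ by
Theorem~\ref{th-const}.

\section{Crossing families}

The lower bounds use only the following pattern of forbidden and authorized
groups.

\begin{de}\label{def-cross}
A \emph{crossing family of order $k$} in $\Gamma$ consists of pairs of
participants $T_1,\ldots,T_k$ and forbidden groups $B_x$, for $x\in\{0,1\}^k$,
such that
\begin{enumerate}[\upshape(i)]
\item $T_i\subseteq B_x$ whenever $x_i=0$;
\item the group $(B_x\cap B_y\cap B_z)\cup T_i\cup T_j$ is authorized whenever
\begin{equation}\label{eq-pattern}
(x_i,y_i,z_i)=(1,1,0)\quad\text{and}\quad(x_j,y_j,z_j)=(0,1,1).
\end{equation}
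\end{enumerate}
\end{de}

Keeping only the strings that vanish after position $m$ gives a crossing family
of any order $m\le k$. In the next theorem the secret may have any distribution,
and a \emph{guess} of a group is a function of its shares.

\begin{theo}\label{th-cross}
Let $\Gamma$ have a crossing family of order $m$, and consider a scheme with
shares of entropy at most $S$. Suppose that
\begin{itemize}
\item every guess of a forbidden group differs from the secret with probability
at least $\delta>0$;
\item every authorized group has a guess that differs from the secret with
probability at most $2^{-5m}\delta/32$.
\end{itemize}
Then $2S+3\ge\delta m/32$.
\end{theo}

\emph{Sketch of the proof:} Draw a random $y$ and two outcomes $\omega,\omega'$
of the scheme that look the same to $B_y$ but have different secrets. If the
shares are small, then $\omega$ and two shares of $\omega'$ say little about
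$y$. Those two shares could therefore have been obtained from $\omega$ using a
different string $x$. Doing the same at the other end, we get a path of four
outcomes whose endpoints have different secrets but look the same to a group of
the form~(ii).

Resampling while keeping some variables fixed is the copy trick of Zhang and
Yeung~\cite{ZY}. The search for two outcomes that agree on too many shares goes
back to Kilian and Nisan, and is also the idea of~\cite{AV}.

\begin{proof}[Proof of Theorem~\ref{th-cross}]
An \emph{outcome} is a value of the secret and all the shares that has positive
probability. Condition~(ii) names at most $m^22^{3m}\le2^{5m}$ authorized
groups. Fix for each of them a guess as in the hypothesis, and call an outcome
\emph{good} if all these guesses are correct on it. An outcome fails to be good
with probability at most $\delta/32$.

Choose $y\in\{0,1\}^m$ uniformly and, independently, an outcome $\omega$
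according to the scheme. Then choose $\omega'$ according to the scheme,
conditioned on giving the same shares to $B_y$ as $\omega$. The triples
$(y,\omega,\omega')$ and $(y,\omega',\omega)$ have the same distribution. In
particular $\omega'$ is distributed according to the scheme and is independent
of $y$. Finally choose $i,j\in\{1,\ldots,m\}$ uniformly, independently of each
other and of the triple.

\begin{claim}\label{claim-label}
There is a function $\tau$ from outcomes to $\{0,1,\bot\}$ such that the event
$$
\mathcal E:\qquad y_i=y_j=1\quad\text{and}\quad\{\tau(\omega),\tau(\omega')\}=\{0,1\}
$$
has probability at least $\delta/16$. It equals $\bot$ exactly on the outcomes
that are not good, and on good outcomes it depends only on the secret.
\end{claim}

\begin{proof}
Fix $y$, and let $\pi_s$ be the conditional probability of the secret $s$ given
the shares of $B_y$. The secrets of $\omega$ and $\omega'$ differ with
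probability
$$1-\expect\sum_s\pi_s^2\ \ge\ 1-\expect\max_s\pi_s\ \ge\ \delta.$$
Writing $|y|$ for the number of ones in $y$, we have
$\expect(|y|/m)^2\ge1/4$. Thus, with probability at least $\delta/4$, the
secrets differ and $y_i=y_j=1$. A random function from secrets to $\{0,1\}$
separates two distinct secrets with probability $1/2$. So for some fixed
function $g$, with probability at least $\delta/8$, we have $y_i=y_j=1$ and
$g(\varkappa(\omega))\ne g(\varkappa(\omega'))$. Let $\tau=g(\varkappa)$ on good
outcomes and $\tau=\bot$ elsewhere. Requiring both outcomes to be good loses
probability at most $2\delta/32$.
\end{proof}

For each fixed index $h$ consider the random variables
$$
Q_h=\bigl(\omega,\ y_h,\ \tau(\omega'),\ \sigma_{T_h}(\omega')\bigr),\qquad
Q'_h=\bigl(\omega',\ y_h,\ \tau(\omega),\ \sigma_{T_h}(\omega)\bigr).
$$
Let $F_h$ be the set of positions $l$ such that $\Pr[y_l=1\mid Q_h]=1$. It is a
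function of $Q_h$. Define $F'_h$ in the same way from $Q'_h$.

\begin{claim}\label{claim-frozen}
Each of the events $j\in F_i$ and $i\in F'_j$ has probability at most
$(2S+3)/m$.
\end{claim}

\begin{proof}
The first component of $Q_h$ is independent of $y$, and the other three have
total entropy at most $1+\log3+2S$. Hence $H(y|Q_h)\ge m-(2S+3)$. On the other
hand, given $Q_h$, the string $y$ has at most $2^{m-|F_h|}$ possible values, so
$H(y|Q_h)\le m-\expect|F_h|$. Therefore $\expect|F_h|\le2S+3$ for every $h$.
Since $j$ is uniform and independent of $F_i$, the first bound follows. The
second is symmetric.
\end{proof}

Assume now that $2S+3<\delta m/32$. By the two claims there is a choice of
$(y,\omega,\omega',i,j)$, of positive probability, for which $\mathcal E$ holds,
$j\notin F_i$ and $i\notin F'_j$. Fix it.

Since $j\notin F_i$, there is a triple $(x,\omega,\nu)$ of positive probability
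with $x_j=0$ and the same value of $Q_i$. This means that
$$
x_i=1,\qquad \tau(\nu)=\tau(\omega'),\qquad
\sigma_{T_i}(\nu)=\sigma_{T_i}(\omega'),\qquad
\sigma_{B_x}(\nu)=\sigma_{B_x}(\omega).
$$
Since $i\notin F'_j$, there is likewise a triple $(z,\nu',\omega')$ of positive
probability with $z_i=0$ and
$$
z_j=1,\qquad \tau(\nu')=\tau(\omega),\qquad
\sigma_{T_j}(\nu')=\sigma_{T_j}(\omega),\qquad
\sigma_{B_z}(\nu')=\sigma_{B_z}(\omega').
$$
We compare the outcomes $\nu$ and $\nu'$.
\begin{itemize}
\item On $B_x\cap B_y\cap B_z$ the four outcomes $\nu,\omega,\omega',\nu'$ all
agree.
\item On $T_i$ both agree with $\omega'$, because $z_i=0$ gives
$T_i\subseteq B_z$.
\item On $T_j$ both agree with $\omega$, because $x_j=0$ gives
$T_j\subseteq B_x$.
\end{itemize}
The strings $x,y,z$ satisfy~(\ref{eq-pattern}). So $\nu$ and $\nu'$ give the
same shares to one of the groups in~(ii), and this group makes the same guess on
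both. But $\{\tau(\nu),\tau(\nu')\}=\{0,1\}$, so both outcomes are good and
their secrets differ. This is a contradiction.
\end{proof}

\begin{cor}\label{cor-entropy}
There is a constant $c_0>0$ such that, if $\Gamma$ has a crossing family of
order $k$, then every $\NPS{\Gamma}{N}{S}{(\eps_1,\frac12)}$ with
$0\le\eps_1\le\frac14$ satisfies $S\ge c_0(N+\min\{k,\log(1/\eps_1)\})$.
\end{cor}

\begin{proof}
If a forbidden group $B$ had a guess with error probability below $1/10$, Fano's
inequality would give $H(\varkappa|\sigma_B)<0.47+0.1\log(2^N-1)<N/2$. So we may
take $\delta=1/10$. Every distribution $(\pi_s)$ satisfies
$1-\max_s\pi_s\le-\log\max_s\pi_s\le H(\pi)$. Hence the best guess of an
authorized group errs with probability at most $\eps_1N$. Put
$$m=\min\Bigl\{k,\Bigl\lfloor\tfrac15\log\frac1{320\,\eps_1N}\Bigr\rfloor\Bigr\}.$$
We have $m\le320(2S+3)$, by Theorem~\ref{th-cross} if $m\ge1$ and trivially
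otherwise. Consequently
$$\min\{k,\tfrac15\log(1/\eps_1)\}\le320(2S+3)+1+\tfrac15\log(320N).$$
By~(\ref{eq-basic}) we have $S\ge N/4\ge1/4$, so both $N$ and the right-hand
side are $O(S)$.
\end{proof}

\section{Construction of the access structures}

We need a crossing family of order $k$ on $O(k)$ participants, in a structure
that has cheap nonperfect schemes. We define the structure by linear algebra
over an infinite field, in the manner of Brickell~\cite{Brickell}, and then
reduce it at random to a small finite field.

\subsection{A linear access structure}

The first ingredient is the usual probabilistic construction of what finite
geometers call a strong blocking set. For $E\subseteq\F_2^d$, let $E^\perp$ be
the orthogonal space for the standard dot product.

\begin{lem}\label{lem-span}
For every $d\ge4$ there is a list of $45d$ vectors in $\F_2^d$ such that, for
every subspace $E$ of dimension $3$, the vectors of the list that lie in
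$E^\perp$ span $E^\perp$.
\end{lem}

\begin{proof}
Choose the vectors uniformly and independently. Suppose the property fails for
$E$, with basis $e_1,e_2,e_3$. Then some $e_4\notin E$ is orthogonal to all the
vectors of the list that lie in $E^\perp$. In other words, no vector of the list
has products $(0,0,0,1)$ with $e_1,\ldots,e_4$. For a fixed linearly independent
quadruple this has probability $(15/16)^{45d}<2^{-4d}$, and there are fewer than
$2^{4d}$ quadruples.
\end{proof}

Let $L$ be a field of characteristic $2$. Let $X$ and $Y$ be $\F_2$-subspaces of
$L$, with bases $\xi_1,\ldots,\xi_k$ and $\zeta_1,\ldots,\zeta_{k'}$, where
$k\ge2$. Assume that $Y$ contains the cube of every element of $X$. Put
$d=1+k+k'$, and write vectors of length $d$ as
$a=(a_0,a_1,\ldots,a_k,a'_1,\ldots,a'_{k'})$. A pair $(a,b)\in L^d\times L^d$ is
\emph{valid} if
\begin{equation}\label{eq-valid}
b_0=\sum_{i=1}^k\xi_ia_i
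\qquad\text{and}\qquad
\sum_{i=1}^k\xi_i^2b_i=\sum_{j=1}^{k'}\zeta_ja'_j.
\end{equation}
Let $w_1,\ldots,w_k\in\F_2^d$ be the unit vectors with $w_i\cdot a=a_i$, and let
$w_{k+1},\ldots,w_{k+45d}$ be a list given by Lemma~\ref{lem-span}. For every
$h\le k+45d$ there are two participants $p_h$ and $p'_h$, to whom we attach the
linear forms $w_h\cdot a$ and $w_h\cdot b$ respectively.

\begin{de}
A group belongs to $\Gamma(X,Y)$ if $a_0=0$ for every valid pair on which the
forms of all its members vanish.
\end{de}

\begin{lem}\label{lem-family}
$\Gamma(X,Y)$ is an access structure on $2(k+45d)$ participants with a crossing
family of order $k$.
\end{lem}

\begin{proof}
For $x\in\{0,1\}^k$ put $\hat x=\sum_ix_i\xi_i$. Let $x'\in\{0,1\}^{k'}$ be the
coordinates of $\hat x^3$ in the basis of $Y$, and let
$e(x)=(1,x,x')\in\F_2^d$. (Pairing an element with its cube is the device behind
double-error-correcting BCH codes~\cite{BCH}.) Define
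$$T_i=\{p_i,p'_i\},\qquad B_x=\{p_h,p'_h:\ w_h\cdot e(x)=0\}.$$
Condition~(i) of Definition~\ref{def-cross} holds since $w_i\cdot e(x)=x_i$. In
characteristic $2$ we have $\sum_i\xi_i^2x_i=\hat x^2$, so the pair
$(e(x),\,\hat x\,e(x))$ is valid. The forms of $B_x$ vanish on it and its
coordinate $a_0$ is $1$. Hence $B_x$ is forbidden.

For~(ii), let $x,y,z,i,j$ satisfy~(\ref{eq-pattern}), and let $(a,b)$ be a valid
pair on which the forms of $(B_x\cap B_y\cap B_z)\cup T_i\cup T_j$ vanish. In
positions $0,i,j$ the vectors $e(x),e(y),e(z)$ read $(1,1,0)$, $(1,1,1)$,
$(1,0,1)$, so they span a space $E$ of dimension $3$. Both $a$ and $b$ are
orthogonal to every $w_h\in E^\perp$. These vectors have rank $d-3$ by
Lemma~\ref{lem-span}, over $\F_2$ and therefore over $L$. So $a$ and $b$ are
$L$-linear combinations of $e(x),e(y),e(z)$.

The equations $a_i=a_j=0$ force the three coefficients of $a$ to be equal, and
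the same is true for $b$. Thus
$$
a=\alpha\bigl(e(x)+e(y)+e(z)\bigr),\qquad b=\beta\bigl(e(x)+e(y)+e(z)\bigr)
$$
for some $\alpha,\beta\in L$. In particular $a_0=\alpha$ and $b_0=\beta$. With
$u=\hat x+\hat y+\hat z$, the equations~(\ref{eq-valid}) become
$\beta=\alpha u$ and $\beta u^2=\alpha(\hat x^3+\hat y^3+\hat z^3)$. Hence
$$
0=\alpha\,(u^3+\hat x^3+\hat y^3+\hat z^3)
 =\alpha\,(\hat x+\hat y)(\hat y+\hat z)(\hat z+\hat x).
$$
The strings $x,y,z$ are distinct, so $\alpha=0$. This proves~(ii).

Finally, $\Gamma(X,Y)$ is upward closed by definition. We have exhibited
forbidden groups and, since $k\ge2$, authorized ones.
\end{proof}

Let $R$ be a subring of $L$ containing $1$, $X$ and $Y$, and let
$\varphi:R\to\F_q$ be a ring homomorphism. The scheme $\Sigma_\varphi$ is
defined as follows. Apply $\varphi$ to the coefficients of~(\ref{eq-valid}) and
draw a uniform solution $(a,b)\in\F_q^d\times\F_q^d$. Each participant receives
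the value of the attached form, and the secret is $a_0$. The secret is uniform
on $\F_q$, because $a_0$ does not occur in~(\ref{eq-valid}).

\begin{lem}\label{lem-reduce}
For every group $A$ there is a nonzero $\Delta_A\in R$ with the following
property. If $\varphi(\Delta_A)\ne0$, then in $\Sigma_\varphi$ the shares of $A$
determine the secret when $A\in\Gamma(X,Y)$, and are independent of it
otherwise. Moreover, $\Delta_A$ is a sum of products $uv$ with $u\in\{1,\xi_i\}$
and $v\in\{1,\xi_i^2,\zeta_j\}$.
\end{lem}

\begin{proof}
Let $M_A$ be the matrix whose rows are the two equations~(\ref{eq-valid}) and
the forms of the members of $A$. Let $M_A^+$ have the form $a_0$ as an extra
row. Then $A$ is authorized if and only if $\rk M_A^+=\rk M_A$. Take for
$\Delta_A$ a largest nonzero minor of $M_A$ if $A$ is authorized, and of $M_A^+$
if $A$ is forbidden. It has the stated shape, since all rows except the first
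two have entries in $\F_2$.

Applying $\varphi$ never increases a rank. Suppose $\varphi(\Delta_A)\ne0$. If
$A$ is authorized, then
$$\rk\varphi(M_A^+)\le\rk M_A^+=\rk M_A=\rk\varphi(M_A),$$
so $a_0$ is a linear function of the shares of $A$. If $A$ is forbidden, then
$\rk\varphi(M_A^+)=\rk M_A+1>\rk\varphi(M_A)$. So some solution over $\F_q$ has
$a_0=1$ and gives zero shares to $A$. Adding its multiples to $(a,b)$ shows that
the shares of $A$ are independent of $a_0$.
\end{proof}

\subsection{An ideal structure from polynomials}

\begin{proof}[Proof of Theorem~\ref{th-main}]
Take $L=\F_2(t)$ and $R=\F_2[t]$. Let $X$ and $Y$ consist of the polynomials of
degree less than $k$ and less than $3k-1$ respectively. Then $d=4k$, and
$\Gamma=\Gamma(X,Y)$ has $2(k+180k)=362k$ participants. Part~(c) follows from
Lemma~\ref{lem-family} and Corollary~\ref{cor-entropy}.

Every $\Delta_A$ is a nonzero polynomial of degree less than $4k$. For
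$\theta\in\F_q$, with $q$ a power of $2$, let $\Sigma_\theta$ be the scheme
given by evaluation at $\theta$. To share $N\le\log q$ bits, we take as the
secret the first $N$ coordinates of $a_0$ in a fixed basis of $\F_q$ over
$\F_2$.

For~(b), let $\log q=\max\{N,4k\}$ and let $\theta$ generate $\F_q$ over $\F_2$.
Its minimal polynomial has degree at least $4k$, so it is a root of no
$\Delta_A$. By Lemma~\ref{lem-reduce}, $\Sigma_\theta$ is perfect.

For~(a), put $\ell=\lceil\log(n/\eps)\rceil$ and $\log q=\max\{N,\ell\}$. Draw
$\theta$ uniformly from a fixed set of $2^\ell$ elements of $\F_q$, run
$\Sigma_\theta$, and append $\theta$ to every share. The shares have at most
$N+2\ell$ bits, and the secret is uniform and independent of $\theta$. For each
group $A$, the probability that $\Delta_A(\theta)=0$ is at most
$4k/2^\ell\le\eps$. For these values of $\theta$ the group misses or gains at
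most $N$ bits, and for the others it is treated perfectly. Averaging over
$\theta$ bounds both ratios by $\eps$.
\end{proof}

Parts~(b) and~(c) also bear on the scaling theorem of~\cite[Theorem~4.3]{Kaced},
which passes from an $N$-bit secret to one bit without reducing the shares. In
general they cannot be reduced by more than a constant factor, even when
$n=O(N)$. Indeed, our structure has a $\PS{\Gamma}{4k}{4k}$, while every
$\NPS{\Gamma}{1}{S}{\frac12}$ has $S=\Omega(k)$.

\subsection{Shares of constant size}

Polynomials force the field to have more than $k$ elements. To keep the field
fixed, we evaluate at points of a curve instead. We use the theorem of Garcia
and Stichtenoth~\cite{GS}: \emph{for every square prime power $q$ there is a
sequence of function fields of one variable, with constant field $\F_q$, whose
genus $g$ tends to infinity and whose number of rational places is
$(\sqrt q-1+o(1))g$.} For a rational place $Q$, let $\mathcal L(sQ)$ be the
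space of functions with no pole outside $Q$ and a pole of order at most $s$ at
$Q$. By the Riemann--Roch theorem it has dimension $s+1-g$ over $\F_q$ when
$s\ge2g-1$. Its nonzero elements have at most $s$ zeros.

\begin{proof}[Proof of Theorem~\ref{th-const}]
Let $q=2^{2v+12}$, and let $L$ be a field in the above sequence, of large genus
$g$. Put $\ell=\lceil\log(8g)\rceil+v$. Since $2^\ell<16g\,2^v$ and
$\sqrt q=64\cdot2^v$, we can choose distinct rational places $Q$ and $P_\theta$,
for $\theta\in\{0,1\}^\ell$. Take
$$X=\mathcal L(2gQ),\qquad Y=\mathcal L(6gQ),$$
and let $R$ be the ring of functions with no pole outside $Q$. Over $\F_2$ the
dimensions are $k=(g+1)\log q$ and $k'=(5g+1)\log q$, so $d\le6k$. Each
$\Delta_A$ is a nonzero element of $\mathcal L(8gQ)$. It therefore vanishes at a
fraction at most $8g/2^\ell\le2^{-v}$ of the places $P_\theta$.

It would be too costly to tell $\theta$ to everybody, so we add $\ell$ new
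participants. A group belongs to $\Gamma$ if it contains all of them and a
member of $\Gamma(X,Y)$. The dealer draws $\theta$ uniformly and runs the scheme
given by evaluation at $P_\theta$. The $h$-th new participant receives the bit
$\theta_h$ and an independent uniform element $\rho_h\in\F_q$. The secret
consists of the first $N$ bits of $a_0+\rho_1+\cdots+\rho_\ell$.

A group that lacks a new participant learns nothing. A group that contains them
all knows $\theta$ and every $\rho_h$, which together are independent of the
secret. By Lemma~\ref{lem-reduce} it is treated perfectly, except for a fraction
at most $2^{-v}$ of the values of $\theta$. Each share has at most
$\log q+1=2v+13$ bits. This proves~(a).

Adding the new participants to every $B_x$ gives a crossing family of order $k$
in $\Gamma$. Since $\ell\le k$, the number of participants is
$n=2(k+45d)+\ell\le543k$, and~(b) follows from Corollary~\ref{cor-entropy}.
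Letting $g$ grow gives infinitely many values of $n$.
\end{proof}

\section{Removing the missing information}

It remains to prove the upper bound, which uses standard tools. We run several
copies of the scheme and publish a single hash of all the secrets, as in
Slepian--Wolf coding~\cite{SW}. This hash serves all authorized groups at once.
We then keep one of the secrets, chosen at random.

\begin{proof}[Proof of Theorem~\ref{th-upper}]
Put $\gamma=\eta/5$. The hypotheses give $\eps_1^{1/4}\le\gamma/8$,
$1\le\lambda\le N$, and
\begin{equation}\label{eq-r}
\gamma r\lambda\ge8\log(M/\gamma).
\end{equation}
Take $r$ independent copies of the scheme. Let
$\bar\varkappa=(\varkappa_1,\ldots,\varkappa_r)$ be their secrets, and let
$\bar\sigma_A$ be the shares of $A$ in all the copies. For a minimal authorized
group $A$, let $\Lambda_A$ be the list of values of $\bar\varkappa$ whose
conditional probability given $\bar\sigma_A$ is at least $2^{-\gamma rN}$. It
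has at most $2^{\gamma rN}$ elements.

\begin{claim}\label{claim-list}
$\Pr[\bar\varkappa\notin\Lambda_A]\le2^{-\gamma r\lambda/8}$.
\end{claim}

\begin{proof}
In one copy, let $Z\ge0$ be minus the logarithm of the conditional probability
of the actual secret given $\sigma_A$. Then $\expect Z\le\eps_1N$ and
$\expect2^Z\le2^N$. Put $t=\lambda/(4N)\le1/4$. By Jensen's inequality,
$\expect2^{2tZ}\le2^{2tN}=2^{\lambda/2}$. For $u\ge0$ we have
$1-2^{-u}\le\min\{1,u\}\le\sqrt u$, that is, $2^u-1\le2^u\sqrt u$. The
Cauchy--Schwarz inequality now gives
$$
\expect2^{tZ}-1\le\sqrt{\expect[tZ]\cdot\expect2^{2tZ}}
\le\tfrac12\sqrt{\eps_1\lambda}\;2^{\lambda/4}
\le\tfrac12\lambda\eps_1^{1/4}\le\frac{\gamma\lambda}{16},
$$
where we used $2^\lambda\le1/\eps_1$ and $\lambda\ge1$. Hence
$\expect2^{tZ}\le2^{\gamma\lambda/8}$. The event $\bar\varkappa\notin\Lambda_A$
says that the sum of $r$ independent copies of $Z$ exceeds $\gamma rN$. By
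Markov's inequality its probability is at most
$2^{\gamma r\lambda/8-t\gamma rN}=2^{-\gamma r\lambda/8}$.
\end{proof}

Choose a random function $h$ from $rN$-bit strings to strings of
$\lceil2\gamma rN\rceil$ bits. Say that the dealer \emph{succeeds} if, for every
minimal authorized $A$, the list $\Lambda_A$ contains $\bar\varkappa$ and no
other element with the same hash. By Claim~\ref{claim-list} and~(\ref{eq-r}),
the probability of failure is at most
$$M2^{-\gamma r\lambda/8}+M2^{\gamma rN}2^{-2\gamma rN}\le2\gamma.$$
Fix a function $h$ for which this bound holds. Let $\mu=(0,h(\bar\varkappa))$ if
the dealer succeeds and $\mu=(1,\bar\varkappa)$ otherwise. In both cases every
authorized group determines $\bar\varkappa$ from its shares and $\mu$. Since
$\gamma rN\ge2$ by~(\ref{eq-r}),
$$H(\mu)\le1+\lceil2\gamma rN\rceil+2\gamma rN\le5\gamma rN=\eta rN.$$

Let $J\in\{1,\ldots,r\}$ be uniform and independent of everything else. The new
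secret is $\varkappa_J$, and participant $p$ receives $(\bar\sigma_p,\mu,J)$.
Recovery is exact, and each share has entropy at most
$rS+\eta rN+\log r\le r(S+2N)$. The secrets $\varkappa_j$ are uniform and
independent, so for a forbidden group $B$,
$$
I(\varkappa_J:\bar\sigma_B,\mu,J)
=\frac1r\sum_{j=1}^rI(\varkappa_j:\bar\sigma_B,\mu)
\le\frac1r\,I(\bar\varkappa:\bar\sigma_B,\mu)
\le\frac{r\eps_2N+H(\mu)}r\le(\eps_2+\eta)N.\qedhere
$$
\end{proof}

\section{Conclusion}

The factor $2^n$ in Kaced's transformation can be improved at most in the base
of the exponential. For a one-bit secret and small constant errors, the
worst-case cost of exact recovery is a factor $\Theta(n)$ in the size of the
shares, when the new scheme may leak half a bit.

Our separations concern secrets of $O(n)$ bits. The structure of
Theorem~\ref{th-main} is ideal for longer secrets, so the results say nothing
about the limiting rate of a fixed access structure, which is the subject
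of~\cite[Question~2.8]{Kaced}. The lower bound also treats the two defects very
differently: it is sensitive to exponentially small missing information and
tolerates a constant leak. We do not know whether the roles can be exchanged.

\begin{question}
Is there a family of access structures where one bit can be shared with exact
recovery, a small constant leak and shares of constant size, while every perfect
scheme needs shares of size $\Omega(n)$?
\end{question}

\begin{thebibliography}{99}

\bibitem{AV} B.~Applebaum and P.~N.~Vasudevan. Placing conditional disclosure of
secrets in the communication complexity universe. In \emph{ITCS}, 2019.

\bibitem{BGK} A.~Bogdanov, S.~Guo and I.~Komargodski. Threshold secret sharing
requires a linear size alphabet. In \emph{TCC 2016-B}, 2016.

\bibitem{BCH} R.~C.~Bose and D.~K.~Ray-Chaudhuri. On a class of error correcting
binary group codes. \emph{Information and Control} 3, 1960.

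\bibitem{Brickell} E.~F.~Brickell. Some ideal secret sharing schemes. In
\emph{EUROCRYPT}, 1989.

\bibitem{CCX} I.~Cascudo, R.~Cramer and C.~Xing. Bounds on the threshold gap in
secret sharing and its applications. \emph{IEEE Trans. Inform. Theory} 59, 2013.

\bibitem{Csirmaz} L.~Csirmaz. The size of a share must be large.
\emph{J. Cryptology} 10, 1997.

\bibitem{GS} A.~Garcia and H.~Stichtenoth. A tower of Artin--Schreier extensions
of function fields attaining the Drinfeld--Vladut bound. \emph{Invent. Math.}
121, 1995.

\bibitem{JK} A.~Jafari and S.~Khazaei. Partial secret sharing schemes.
Cryptology ePrint Archive, Paper 2020/448.

\bibitem{Kaced} T.~Kaced. Almost-perfect secret sharing. arXiv:1103.2544, 2011.

\bibitem{Shamir} A.~Shamir. How to share a secret. \emph{Comm. ACM} 22, 1979.

\bibitem{SW} D.~Slepian and J.~K.~Wolf. Noiseless coding of correlated
information sources. \emph{IEEE Trans. Inform. Theory} 19, 1973.

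\bibitem{Williamson} C.~Williamson. Secret sharing at the Shannon ceiling.
arXiv:2608.17047, 2026.

\bibitem{ZY} Z.~Zhang and R.~W.~Yeung. On characterization of entropy function
via information inequalities. \emph{IEEE Trans. Inform. Theory} 44, 1998.

\end{thebibliography}

\end{document}
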